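\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\Sp{\mathbb{S}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\e{\mathbf{e}}
\def\u{\mathbf{u}}
\def\v{\mathbf{v}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\G{\mathbf{G}}
\def\I{\mathbf{I}}
\def\M{\mathbf{M}}
\def\P{\mathbf{P}}
\def\Q{\mathbf{Q}}
\def\Hom{\mathbf{Hom}}
\def\tr{\operatorname{trace}}
\def\vol{\operatorname{vol}}

\title[Which Gram matrices are optimal?]{Sums of squares with a unit ball of fixed volume: which Gram matrices are optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider sums of squares $g$ of degree $d$ in $n$ variables whose unit ball $\{\x:g(\x)\leq1\}$ has a prescribed volume, and we optimize the determinant or the trace of their Gram matrix. For the determinant the problem is not convex. Its critical points are Lasserre's Gaussian-like fixed points, that is, Gram matrices whose inverse is the moment matrix of the associated exponential density. Powers of quadratic forms give such points, and Kozhasov and Lasserre have asked whether there are others. We prove that there are none for quartics in any number of variables, and none for binary forms of any degree. For all $n$ and $d$ we prove that any other fixed point would have an explicit direction of positive curvature, so that the locally optimal unit balls are exactly the ellipsoids. For the trace we prove that the optimal Gram matrix has rank $1$ if $4$ divides $d$ and rank $n$ otherwise. In both cases this is the least number of squares that can define a bounded unit ball.
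\end{abstract}

\maketitle

\section{Introduction}

An ellipsoid $\{\x:\x^T\Q\x\leq1\}$ is tied to its matrix $\Q$ in two familiar ways. Its volume depends only on $\det\Q$, and $\Q^{-1}$ is the covariance matrix of the Gaussian density proportional to $\exp(-\x^T\Q\x/2)$. Both properties are lost in higher degree. Let $d=2k$, let $\v(\x)=(\x^\alpha)_{|\alpha|=k}$ be the vector of the $N=\binom{n-1+k}{k}$ monomials of degree $k$, and with a Gram matrix $\Q\succeq0$ associate
\[g_\Q(\x):=\v(\x)^T\Q\,\v(\x),\qquad \G_\Q:=\{\x\in\R^n:g_\Q(\x)\leq1\},\qquad f(\Q):=\vol(\G_\Q).\]
For $d\geq4$, Gram matrices with the same determinant define unit balls of different volumes and of many different shapes.

In \cite{unit}, Lasserre proposed to compare unit balls of equal volume through their algebraic representations. For sums of squares (SOS) two criteria present themselves:
\begin{align}
\P_{\det}:&\qquad\sup\,\{\,\det\Q\ :\ f(\Q)=1\,;\ \Q\succ0\,\},\label{pdet}\\
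\P_{\rm tr}:&\qquad\inf\,\{\,\tr\Q\ :\ f(\Q)\leq1\,;\ \Q\succeq0\,\}.\label{ptr}
\end{align}

Problem $\P_{\det}$ does not depend on the choice of coordinates. It measures how far the determinant controls the volume, as it is assumed to do in the fitting heuristic of Magnani et al. \cite{magnani}. It is not a convex problem, but its critical points have a remarkable description \cite{level}. With $c=n/(dN)$, they are the multiples of the solutions of
\begin{equation}\label{fixed}
\Q^{-1}\,=\,\frac{\displaystyle\int_{\R^n}\v(\x)\v(\x)^T\exp(-c\,g_\Q(\x))\,d\x}{\displaystyle\int_{\R^n}\exp(-c\,g_\Q(\x))\,d\x}.
\end{equation}
So the critical points are exactly the matrices for which the Gaussian property survives. Kozhasov and Lasserre \cite[Theorem 1.5]{kl2} showed that the $k$-th power of every positive definite quadratic form has a Gram matrix which solves (\ref{fixed}). In \cite[Remark 1.6]{kl2} they left open the following question.

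{\it Does any other SOS form have the Gaussian-like property (\ref{fixed})?}

Problem $\P_{\rm tr}$ is convex. It was introduced in \cite{unit} as a relaxation of rank minimization, in the hope of producing a form which is a sum of few squares. Its optimality conditions are given there, but they do not say what the rank is.

{\it How many squares does the trace relaxation produce?}

\subsection*{Contribution}

(a) For all $n$ and $d$, we prove that the locally optimal solutions of $\P_{\det}$ are exactly the fixed points found in \cite{kl2}, normalized to unit volume (Theorem \ref{th-local}). At any other fixed point the Hessian of the objective would be positive on one of $n(n+1)/2$ explicit matrices. So, in spite of the lack of convexity, the second-order necessary conditions already force the unit ball to be an ellipsoid.

(b) We answer the question of Kozhasov and Lasserre in the negative for $d=4$ and every $n$, and for $n=2$ and every $d$ (Theorem \ref{th-all}). Neither symmetry nor convexity is assumed. When $n\geq3$ and $d\geq6$ our answer is incomplete: by (a) the remaining candidates are unstable, but we do not prove that there are none.

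(c) For all $n$ and $d$, we prove that $\P_{\rm tr}$ has a unique optimal matrix, of rank $1$ if $4$ divides $d$ and of rank $n$ otherwise (Theorem \ref{th-trace}). No bounded unit ball can be written with fewer squares. The earlier results \cite{siam,kl1} identify situations in which the Euclidean ball is optimal, such as $d=2,4$ in (\ref{ptr}), or orthogonally invariant norms in a rescaled monomial basis.

Equation (\ref{fixed}) is a real analogue of the equation of Donaldson's anticanonically balanced metrics \cite{donaldson}. Over $\C$ their uniqueness rests on a convexity theorem of Berndtsson, see \cite{bbgz}, which does not apply to real integrals. The plan of our proof of (a) is the one used by Frank and Lieb \cite{frank} for another problem, and it goes back to Hersch. One normalizes by the symmetry group, sums the second variation over coordinate functions, and compares the result with a reverse inequality that always holds. Here the normalization is Tyler's \cite{tyler}. The reverse inequality is Lemma \ref{lem-reverse}, and its equality case is settled with a Dirac operator in the Appendix. For binary forms we combine monotone transport with Jensen's inequality, as Blanchet et al. \cite{bcc} do for the logarithmic energy on the line, and we use the loop equation of random matrix theory \cite{johansson}.

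\section{Notation, definitions and preliminary results}

Throughout, $n\geq2$ and $d=2k\geq2$. Let $\Hom_m$ be the space of real forms of degree $m$, and let $N_m$ be its dimension. Then
\begin{equation}\label{dims}
N_k=N,\qquad N_{k-1}=\frac{k}{n+k-1}\,N,\qquad N_{k+1}=\frac{n+k}{k+1}\,N.
\end{equation}
Let $\sigma$ be the uniform probability measure on the unit sphere $\Sp\subset\R^n$. We identify a form with its restriction to $\Sp$, so that $\Hom_{m-1}\subset\Hom_{m+1}$. Integrals are over $\Sp$ unless otherwise indicated, and $\|\A\|$ is the Frobenius norm. Set
\[\kappa:=\frac nd,\qquad\lambda:=\frac{1}{1+\kappa}=\frac{2k}{n+2k}.\]

For $\Q\succ0$, polar coordinates show that $f(\Q)$ is a constant multiple of $\int g_\Q^{-\kappa}d\sigma$. Define
\[d\rho:=\frac{g_\Q^{-\kappa}\,d\sigma}{\int g_\Q^{-\kappa}\,d\sigma},\qquad
\u(\x):=\frac{\Q^{1/2}\v(\x)}{\sqrt{g_\Q(\x)}},\qquad
\Phi(\Q):=\log f(\Q)+\frac{\kappa}{N}\log\det\Q.\]
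The measure $\rho$ is the law of $\x/|\x|$ when $\x$ is uniform in $\G_\Q$, and $\u(\x)$ is a unit vector of $\R^N$.

If $L\in GL_n(\R)$ then $\v(L\x)=R_L\v(\x)$ for a matrix $R_L$ of determinant $(\det L)^{kN/n}$. The \emph{change of coordinates} $\Q\mapsto R_L^T\Q R_L$ replaces $\G_\Q$ with $L^{-1}\G_\Q$, and so it leaves $\Phi$ unchanged. In particular $\Phi(t\Q)=\Phi(\Q)$ for $t>0$. Hence the locally optimal solutions of $\P_{\det}$ are the local maximizers of $\Phi$ with $f(\Q)=1$.

\begin{defn}
A matrix $\Q\succ0$ is a \emph{fixed point} if
\begin{equation}\label{balanced}
N\int\u\,\u^T\,d\rho\,=\,\I,\qquad\mbox{that is,}\qquad \Q^{-1}\,=\,N\int\frac{\v\,\v^T}{g_\Q}\,d\rho.
\end{equation}
A fixed point is \emph{ellipsoidal} if $g_\Q(\x)=(\x^T\B\x)^k$ for some $\B\succ0$.
\end{defn}

Conditions (\ref{balanced}) and (\ref{fixed}) are the same. Indeed, under the density in (\ref{fixed}) the direction $\x/|\x|$ has law $\rho$ and is independent of $g_\Q(\x)$, whose mean is $n/(cd)=N$.

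Let $\mu$ be a measure on $\Sp$ with a positive continuous density. Denote by $\Pi_m$ the orthogonal projection of $L^2(\mu)$ onto $\Hom_m$. Its kernel is $K_m(\x,\y)=\sum_ap_a(\x)p_a(\y)$, where $(p_a)$ is any orthonormal basis of $\Hom_m$. With $d\mu=d\rho/g_\Q$, condition (\ref{balanced}) says that the entries of $\sqrt N\,\Q^{1/2}\v$ are orthonormal. Therefore, at a fixed point,
\begin{equation}\label{kernel}
K_k(\x,\y)=N\,\v(\x)^T\Q\,\v(\y),\qquad K_k(\x,\x)=N\,g_\Q(\x).
\end{equation}

A fixed point is determined by its form $g_\Q$. For $\mu=\sigma$, rotation invariance gives $K_k(\x,\x)=N$ on $\Sp$, so $\Q_0:=(N\int\v\v^Td\sigma)^{-1}$ is a fixed point with form $|\x|^d$. The ellipsoidal fixed points are thus the images of $\Q_0$ under changes of coordinates.

\subsection*{Three preliminary results}

\begin{lem}\label{lem-var}
The critical points of $\Phi$ are the fixed points. Let $\Q$ be one of them, let $\A$ be symmetric with $\tr\A=0$, and let $\Q_t:=\Q^{1/2}e^{t\A}\Q^{1/2}$. Then
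\begin{equation}\label{hessian}
\Phi''_\Q(\A):=\frac{d^2}{dt^2}\Phi(\Q_t)\Big|_{t=0}=\kappa\left(\frac1\lambda\int(\u^T\A\u)^2\,d\rho-\frac{\|\A\|^2}{N}\right).
\end{equation}
\end{lem}

\begin{proof}
For every $\Q\succ0$ and every symmetric $\A$,
\[\Phi(\Q_t)-\Phi(\Q)=\log\int(\u^Te^{t\A}\u)^{-\kappa}\,d\rho+\frac{\kappa\,t}{N}\tr\A.\]
The derivative at $0$ is $\kappa\,(\tr\A/N-\int\u^T\A\u\,d\rho)$, which proves the first statement. At a fixed point, and when $\tr\A=0$, the second derivative is $\kappa(\kappa+1)\int(\u^T\A\u)^2d\rho-\kappa\int\u^T\A^2\u\,d\rho$. By (\ref{balanced}) this is (\ref{hessian}).
\end{proof}

\begin{lem}[Tyler \cite{tyler}]\label{lem-tyler}
For every $\Q\succ0$ there is a change of coordinates after which
\begin{equation}\label{iso}
\int\x\,\x^T\,d\rho=\frac1n\,\I.
\end{equation}
\end{lem}

\begin{proof}
Let $s$ be the largest singular value of $L$. Then $|L\x|\geq s\,|\e\cdot\x|$ for some unit vector $\e$. As $\rho$ has a bounded density, $\int\log|L\x|\,d\rho\geq\log s-C$ with $C$ independent of $L$. So this integral attains its minimum on $\{\det L=1\}$. At a minimizer, differentiation along $e^{t\B}L$ gives $\int (L\x)^T\B(L\x)/|L\x|^2\,d\rho=0$ for all traceless symmetric $\B$. This is (\ref{iso}) for the unit ball $L\G_\Q$.
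\end{proof}

The next inequality holds for every measure, whether or not it comes from a fixed point.

\begin{lem}\label{lem-reverse}
Let $\mu$ have a positive continuous density on $\Sp$. Then
\begin{equation}\label{reverse}
\frac1N\iint(\x\cdot\y)^2K_k(\x,\y)^2\,d\mu(\x)\,d\mu(\y)\,\geq\,\frac{2k+1}{n+2k},
\end{equation}
with equality for $\mu=\sigma$. Whenever equality holds, one has for all $\x\in\Sp$
\begin{equation}\label{reverse-eq}
\int(\x\cdot\y)^2K_k(\x,\y)^2\,d\mu(\y)=\frac{(k+1)K_k(\x,\x)+(n+k-1)K_{k-1}(\x,\x)}{n+2k}.
\end{equation}
\end{lem}

\begin{proof}
Consider the self-adjoint operator $T:=\sum_ix_i\,\Pi_k\,x_i$ on $L^2(\mu)$. Its kernel is $(\x\cdot\y)K_k(\x,\y)$, so $\tr T=N$ and the double integral in (\ref{reverse}) is $\tr T^2$. The range of $T$ lies in $\Hom_{k+1}$. Since $\sum_ix_i^2=1$, $T$ is the identity on $\Hom_{k-1}$.

Let $\mathcal H$ be the orthogonal complement of $\Hom_{k-1}$ in $\Hom_{k+1}$. By (\ref{dims}), the mean of the eigenvalues of $T$ on $\mathcal H$ is
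\[\tau:=\frac{N-N_{k-1}}{N_{k+1}-N_{k-1}}=\frac{k+1}{n+2k}.\]
The Cauchy--Schwarz inequality gives
\[\tr T^2\,\geq\,N_{k-1}+\tau\,(N-N_{k-1})\,=\,N\,\frac{2k+1}{n+2k},\]
with equality if and only if $T=\tau$ on $\mathcal H$. In that case $T^2=\tau\,T+(1-\tau)\Pi_{k-1}$, and (\ref{reverse-eq}) is this identity between kernels, read on the diagonal. Finally, if $\mu=\sigma$ then $\mathcal H$ is the space of spherical harmonics of degree $k+1$. It is irreducible under the orthogonal group, which commutes with $T$, so $T$ is scalar on $\mathcal H$.
\end{proof}

\section{The determinant formulation}

Let $\Q$ be a fixed point which satisfies (\ref{iso}). For $1\leq i,j\leq n$ define
\begin{equation}\label{directions}
\varphi_{ij}(\x):=x_ix_j-\frac{\delta_{ij}}n,\qquad\A_{ij}:=N\int\varphi_{ij}\;\u\,\u^T\,d\rho.
\end{equation}
The matrices $\A_{ij}=\A_{ji}$ are symmetric, and they are traceless by (\ref{iso}).

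\begin{theorem}\label{th-local}
Let $n\geq2$, let $d$ be even, and let $\Q\succ0$. The following statements are equivalent.

{\rm (i)} $\Q$ is a local maximizer of $\Phi$.

{\rm (ii)} $\Q$ is a fixed point at which the Hessian of $\Phi$ is negative semidefinite.

{\rm (iii)} $\Q$ is an ellipsoidal fixed point.

\noindent
More precisely, if a fixed point $\Q$ satisfies (\ref{iso}) and $g_\Q$ is not a multiple of $|\x|^d$, then
\begin{equation}\label{escape}
\sum_{i,j=1}^n\Phi''_\Q(\A_{ij})\,>\,0.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Q$ be a fixed point which satisfies (\ref{iso}), and let $d\mu=d\rho/g_\Q$. Define a self-adjoint operator $P$ on $L^2(\rho)$ by
\begin{equation}\label{berezin}
P\varphi(\x):=N\int(\u(\x)\cdot\u(\y))^2\varphi(\y)\,d\rho(\y)=\int\frac{K_k(\x,\y)^2}{K_k(\x,\x)}\,\varphi(\y)\,d\mu(\y),
\end{equation}
where the second equality comes from (\ref{kernel}). Note that $P1=1$. In this proof, norms and scalar products of functions are those of $L^2(\rho)$.

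If $\varphi$ has mean zero and $\A=N\int\varphi\,\u\u^Td\rho$, then $\u^T\A\u=P\varphi$ and $\|\A\|^2=N\langle\varphi,P\varphi\rangle$. So (\ref{hessian}) becomes
\[\frac\lambda\kappa\,\Phi''_\Q(\A)=\|P\varphi\|^2-\lambda\langle\varphi,P\varphi\rangle
=\|P\varphi-\lambda\varphi\|^2+\lambda\,\langle\varphi,P\varphi-\lambda\varphi\rangle.\]
Summing over the functions $\varphi_{ij}$ we obtain
\begin{equation}\label{sum}
\frac\lambda\kappa\sum_{i,j}\Phi''_\Q(\A_{ij})=\sum_{i,j}\|P\varphi_{ij}-\lambda\varphi_{ij}\|^2+\lambda\,\Theta,
\qquad\Theta:=\sum_{i,j}\langle\varphi_{ij},P\varphi_{ij}-\lambda\varphi_{ij}\rangle.
\end{equation}
On the sphere one has $\sum_{i,j}\varphi_{ij}(\x)\varphi_{ij}(\y)=(\x\cdot\y)^2-1/n$. Moreover
\begin{equation}\label{constant}
\frac1n+\lambda\Big(1-\frac1n\Big)=\frac{2k+1}{n+2k}.
\end{equation}
Therefore
\[\Theta=\frac1N\iint(\x\cdot\y)^2K_k(\x,\y)^2\,d\mu(\x)\,d\mu(\y)-\frac{2k+1}{n+2k},\]
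which is nonnegative by Lemma \ref{lem-reverse}. So the sum in (\ref{escape}) is nonnegative.

Suppose that it vanishes. Then $\Theta=0$, so that (\ref{reverse-eq}) holds, and $P\varphi_{ij}=\lambda\varphi_{ij}$ for all $i,j$. Fix $\x\in\Sp$. The function $\y\mapsto(\x\cdot\y)^2-1/n$ is a linear combination of the $\varphi_{ij}$. Applying $P$ to it, evaluating at $\x$, and using (\ref{constant}), we get
\[\int(\x\cdot\y)^2K_k(\x,\y)^2\,d\mu(\y)=\frac{2k+1}{n+2k}\,K_k(\x,\x).\]
Comparison with (\ref{reverse-eq}) yields
\[k\,K_k(\x,\x)=(n+k-1)\,K_{k-1}(\x,\x),\qquad\x\in\Sp.\]
By Lemma \ref{lem-appendix} in the Appendix, $K_k(\x,\x)=Ng_\Q(\x)$ is then constant on $\Sp$. This proves (\ref{escape}). With Lemma \ref{lem-tyler} it gives (ii)$\Rightarrow$(iii), and (i)$\Rightarrow$(ii) follows from Lemma \ref{lem-var}.

We now prove (iii)$\Rightarrow$(i). By invariance we may take $\Q=\Q_0$, so that $\rho=\mu=\sigma$. In this case $K_m(\x,\y)=C^{n/2}_m(\x\cdot\y)$, a Gegenbauer polynomial, because $C_\ell^{n/2}-C_{\ell-2}^{n/2}$ is the reproducing kernel of the spherical harmonics of degree $\ell$. By Dougall's linearization formula \cite[Theorem 6.8.2]{aar},
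\[(C_k^{n/2})^2=N\sum_{j=0}^kb_j\,C_{2j}^{n/2}\qquad\mbox{with all }b_j>0.\]
Hence $P=\sum_jb_j\Pi_{2j}$. For $0\leq i\leq k$, it acts on the harmonics of degree $2i$ as the scalar $\lambda_i=\sum_{j\geq i}b_j$, and it annihilates all other harmonics. The $\lambda_i$ are strictly decreasing. Since $\Theta=0$ by Lemma \ref{lem-reverse}, and the $\varphi_{ij}$ are harmonics of degree $2$, we have $\lambda_1=\lambda$.

Let $S$ map a traceless symmetric matrix $\A$ to the mean-zero function $\u^T\A\u$. On mean-zero functions $P=NSS^*$, and $NS^*S$ has the same nonzero eigenvalues. So by (\ref{hessian}) the Hessian of $\Phi$ at $\Q_0$ is negative semidefinite. Its null space has dimension $n(n+1)/2$, one dimension for the scaling of $\Q_0$ and the others for the harmonics of degree $2$.

The orbit of $\Q_0$ under changes of coordinates consists of critical points. It has dimension $n(n+1)/2$, like the family of forms $(\x^T\B\x)^k$. So its tangent space is the whole null space. On a complementary affine subspace through $\Q_0$ the Hessian is negative definite, and $\Q_0$ is a strict local maximizer there. By the inverse function theorem, every matrix near $\Q_0$ is obtained from a nearby point of this subspace by a change of coordinates. This proves (i).
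\end{proof}

Thus a local method for $\P_{\det}$ which converges to a point satisfying the second-order conditions returns an ellipsoid. All ellipsoidal fixed points have the same value of $\Phi$.

\section{Fixed points of quartics and of binary forms}

In two families of cases no second-order condition is needed.

\begin{theorem}\label{th-all}
Let $d=4$ and $n$ be arbitrary, or let $n=2$ and $d$ be arbitrary. Then every solution $\Q\succ0$ of (\ref{fixed}) is ellipsoidal.
\end{theorem}

\begin{proof}[Proof for $d=4$]
Let $\Q$ be a fixed point and let $g=g_\Q$. By Lemma \ref{lem-tyler} we may assume (\ref{iso}). We write $\rho$ also for the density $d\rho/d\sigma$, and $\nabla_{\Sp}$, $\Delta_{\Sp}$ for the gradient and the Laplacian on the sphere. Set
\[J_0:=\int g\,d\rho,\qquad J_1:=\int g\,|\nabla_{\Sp}\log\rho|^2\,d\rho.\]
We evaluate $N\int\Delta g\,d\rho$ in two ways, where $\Delta$ is the Laplacian of $\R^n$ and $N=n(n+1)/2$.

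On the sphere, $\Delta g=\Delta_{\Sp}g+4(n+2)g$ and $\nabla_{\Sp}\,g=-(4/n)\,g\,\nabla_{\Sp}\log\rho$. Integration by parts gives
\begin{equation}\label{first-way}
N\int\Delta g\,d\rho=2n(n+1)(n+2)\,J_0+2(n+1)\,J_1.
\end{equation}

On the other hand, by (\ref{kernel}), $Ng=\sum_ap_a^2$, where the quadratic forms $p_a=\x^T\B_a\x$ (with $\B_a$ symmetric) are orthonormal for $\rho\,d\sigma/g$. Since $\Delta(p_a^2)=8|\B_a\x|^2+4\,p_a\tr\B_a$, condition (\ref{iso}) gives
\begin{equation}\label{second-way}
N\int\Delta g\,d\rho=\frac8n\sum_a\|\B_a\|^2+\frac4n\sum_a(\tr\B_a)^2.
\end{equation}
We bound both sums by Bessel's inequality, which for a continuous function $\psi$ reads
\[\sum_a\Big(\int p_a\,\psi\,d\rho\Big)^2\leq\int g\,\psi^2\,d\rho.\]
First, $\tr\B_a=n\int p_a\,d\rho$, and so $\sum_a(\tr\B_a)^2\leq n^2J_0$.

Next, recall that $\nabla p_a=\nabla_{\Sp}\,p_a+2p_a\x$ on $\Sp$, and that $\int\nabla_{\Sp}F\,d\sigma=(n-1)\int\x F\,d\sigma$ for smooth $F$. Taking $F=x_ip_a\rho$ we obtain
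\[\frac2n(\B_a)_{ij}=\int x_i\,\partial_jp_a\,d\rho=\int p_a\,\psi_{ij}\,d\rho,\qquad
\psi_{ij}:=(n+2)x_ix_j-\delta_{ij}-x_i(\nabla_{\Sp}\log\rho)_j.\]
As $\x\cdot\nabla_{\Sp}\log\rho=0$, we have $\sum_{i,j}\psi_{ij}^2=n^2+3n+|\nabla_{\Sp}\log\rho|^2$. Hence
\[\frac4{n^2}\sum_a\|\B_a\|^2\leq(n^2+3n)\,J_0+J_1.\]
With these two bounds, (\ref{second-way}) yields
\[N\int\Delta g\,d\rho\leq2n(n+1)(n+2)\,J_0+2n\,J_1.\]
In view of (\ref{first-way}) this forces $J_1=0$. So $\rho$, and hence $g$, is constant on $\Sp$.
\end{proof}

\begin{proof}[Proof for $n=2$]
Here $N=k+1$, and we use the coordinate $t=x_2/x_1$. Given a fixed point, scale it so that $r(t):=g_\Q(1,t)^{-1/k}$ is a probability density on $\R$. It is the image of $\rho$. It lies between two positive multiples of $(1+t^2)^{-1}$, and $r'(t)=O(|t|^{-3})$. By (\ref{balanced}), the entries $p_1,\ldots,p_N$ of $\sqrt N\,\Q^{1/2}\v(1,t)$ form an orthonormal basis of the polynomials of degree at most $k$ for the weight $r^N$, and $r^N\sum_ap_a^2=Nr$. Define
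\[F_r(t_1,\ldots,t_N):=\prod_{a<b}(t_a-t_b)^2\prod_ar(t_a)^N,\qquad Z(r):=\int_{\R^N}F_r<\infty.\]
The Vandermonde product is proportional to $\det(p_a(t_b))$. Expanding this determinant shows that each one-dimensional marginal of $F_r/Z(r)$ is $r^N\sum_ap_a^2/N=r$.

Now let $r$ and $\tilde r$ come from two fixed points. Let $T$ be the increasing diffeomorphism of $\R$ with $\tilde r(T)\,T'=r$. Comparing the tails of the two distribution functions shows that $(1+|T(t)|)/(1+|t|)$ is bounded above and below by positive constants. So $\log T'$ is bounded. Let $U$ be a primitive of $\log T'$, and write $U[s,t]:=(U(s)-U(t))/(s-t)$, and likewise for $T$. By Jensen's inequality,
\begin{equation}\label{jensen}
\log T[s,t]\,\geq\,U[s,t],
\end{equation}
with equality only if $T'$ is constant between $s$ and $t$.

Let $\E$ be the expectation for $F_r/Z(r)$. We substitute $T(t_a)$ for each variable in $Z(\tilde r)$, then apply Jensen's inequality and (\ref{jensen}):
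\begin{align}
\log\frac{Z(\tilde r)}{Z(r)}&=\log\E\exp\Big(\sum_{a\neq b}\log T[t_a,t_b]-(N-1)\sum_aU'(t_a)\Big)\nonumber\\
&\geq\,\E\sum_{a\neq b}U[t_a,t_b]-N(N-1)\int_\R U'r\,dt.\label{compare}
\end{align}
As $U(t)=O(|t|)$ and $F_r=O(t_a^{-2})$ in each variable, the integral of $\sum_a\partial_a(U(t_a)F_r)$ over $\R^N$ is zero. That is,
\[\E\sum_{a\neq b}U[t_a,t_b]=-N\int_\R(U'r+N\,Ur')\,dt=N(N-1)\int_\R U'r\,dt.\]
So the right-hand side of (\ref{compare}) vanishes, and $Z(\tilde r)\geq Z(r)$.

Exchanging the two fixed points gives $Z(\tilde r)=Z(r)$. Hence (\ref{jensen}) is an equality almost everywhere, and $T$ is affine. Choose $\tilde r(t)=1/(\pi(1+t^2))$, which comes from $\Q_0$. Then $1/r$ is a positive quadratic polynomial, and $g_\Q(1,t)$ is its $k$-th power.
\end{proof}

Theorem \ref{th-all} can also be read as a characterization of ellipsoids by their Christoffel function.

\begin{cor}
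Let $d=4$ or $n=2$. Let $\G\subset\R^n$ be star-shaped about the origin, with a positive continuous radial function, and let $\M:=\int_\G\v(\x)\v(\x)^Td\x$. If $\v(\x)^T\M^{-1}\v(\x)$ is constant on the boundary of $\G$, then $\G$ is an ellipsoid centered at the origin.
\end{cor}

\begin{proof}
By homogeneity $\G=\G_\Q$ for a positive multiple $\Q$ of $\M^{-1}$. In polar coordinates, $\M$ is proportional to $\int\v\v^Tg_\Q^{-1}d\rho$. So $\int\u\u^Td\rho$ is a multiple of $\I$, and its trace is $1$. Hence $\Q$ is a fixed point, and Theorem \ref{th-all} applies.
\end{proof}

\section{The trace formulation}

We turn to problem (\ref{ptr}). We use the following facts from \cite[Theorem 2.1]{unit}. The volume of $\{g\leq1\}$ equals $\Gamma(1+n/d)^{-1}\int_{\R^n}e^{-g}d\x$. On the convex cone where it is finite, it is a strictly convex function of $g$, homogeneous of degree $-n/d$. In this section $\|p\|_2$ is the Euclidean norm of the vector of coefficients of a form $p$ in the monomial basis. So $\sum_lp_l^2$ has a Gram matrix of trace $\sum_l\|p_l\|_2^2$.

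\begin{theorem}\label{th-trace}
Problem $\P_{\rm tr}$ has a unique optimal solution $\Q^*$. The set $\G_{\Q^*}$ is bounded, and
\[\operatorname{rank}\Q^*=\begin{cases}1&\mbox{if }d\equiv0\pmod4,\\ n&\mbox{if }d\equiv2\pmod4.\end{cases}\]
In both cases $\Q^*$ has minimum rank among all $\Q\succeq0$ such that $\G_\Q$ is bounded.
\end{theorem}

\begin{proof}
An optimal solution exists by compactness and Fatou's lemma. By homogeneity, every optimal solution has $f(\Q)=1$. This has two consequences. First, by strict convexity all optimal matrices define the same form $g^*$, which is therefore invariant under permutations and sign changes of the variables. Second:
\begin{equation}\label{dominate}
\mbox{if $\Q'\succeq0$, $\tr\Q'$ is at most the optimal value and $g_{\Q'}\geq g^*$, then $g_{\Q'}=g^*$.}
\end{equation}

Let $\Q$ be optimal and let $c_\alpha:=\sqrt{Q_{\alpha\alpha}}$. Write $\alpha\equiv\beta$ for congruence modulo $2$ in every coordinate. For $\varepsilon\in\{0,1\}^n$ let $p_\varepsilon:=\sum_{\alpha\equiv\varepsilon}c_\alpha\x^\alpha$, so that $\sum_\varepsilon\|p_\varepsilon\|_2^2=\tr\Q$. As $g^*$ is even in each variable,
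\[\sum_\varepsilon p_\varepsilon^2-g^*=\sum_{\alpha\equiv\beta}(c_\alpha c_\beta-Q_{\alpha\beta})\,\x^{\alpha+\beta}.\]
Every term on the right is nonnegative. By (\ref{dominate}), $g^*=\sum_\varepsilon p_\varepsilon^2$, and $Q_{\alpha\beta}=c_\alpha c_\beta$ whenever $\alpha\equiv\beta$. So the diagonal block of $\Q$ attached to each parity class has rank at most one.

Suppose that $\varepsilon_i=\varepsilon_j=1$ with $i\neq j$, and write $p_\varepsilon=x_ix_jq$. Replace $p_\varepsilon$ with $(x_i^2+x_j^2)q/2$. The norm does not increase, by the triangle inequality, and the square increases by $(x_i^2-x_j^2)^2q^2/4$. By (\ref{dominate}), $q=0$. Thus only the class $\varepsilon=0$ remains when $k$ is even, and only the classes $\e_1,\ldots,\e_n$ (the coordinate vectors) remain when $k$ is odd.

We claim that if $p_\varepsilon\neq0$, then $c_\alpha>0$ for all $\alpha\equiv\varepsilon$. Otherwise replace $p_\varepsilon$ with $p_\varepsilon+t\x^\alpha$, where $c_\alpha=0$ and $t>0$ is small. The trace increases by $t^2$. The form increases by at least $2t\,\x^\alpha p_\varepsilon$, which is nonnegative and not identically zero. By the integral formula, the volume decreases by at least $\eta t$ for some $\eta>0$. Rescaling gives a feasible matrix of trace at most $(1-\eta t)^{d/n}(\tr\Q+t^2)<\tr\Q$, a contradiction.

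If $k$ is even, then $\Q=(c_\alpha c_\beta)$ has rank one. It is determined by $g^*=p_0^2$, and $p_0>0$ away from the origin. This completes the proof in that case.

Let $k$ be odd and write $p_i:=p_{\e_i}$. Since $x_j$ divides $p_j$, we have $g^*(\e_i)=c_{k\e_i}^2$. By the claim this is positive for some $i$, and by symmetry it is positive for all $i$. So every $p_i$ is nonzero and $p_i^2\geq c_{k\e_i}^2x_i^d$. Hence $\G_\Q$ is bounded.

The diagonal blocks of $\Q\succeq0$ have rank one, so its $(i,j)$ block is a multiple $\theta_{ij}$ of the tensor product of the coefficient vectors of $p_i$ and $p_j$. Then $g_\Q=\sum_ip_i^2$ gives $\sum_{i<j}\theta_{ij}p_ip_j=0$. The products $p_ip_j$ lie in distinct parity classes, so all $\theta_{ij}$ with $i\neq j$ vanish. Therefore $\operatorname{rank}\Q=n$.

If $\Q'$ is also optimal then so is $(\Q+\Q')/2$, whose diagonal blocks must again have rank one. So corresponding blocks of $\Q$ and $\Q'$ are proportional. They share the nonzero entry $g^*(\e_i)$, and hence $\Q'=\Q$.

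Finally, by the Borsuk--Ulam theorem, fewer than $n$ forms of odd degree have a common zero on $\Sp$. The unit ball of their sum of squares then contains a line.
\end{proof}

When $4$ divides $d$, the symmetry of the problem is not needed. The next result shows that the optimal trace is reached by a single square under \emph{any} constraint that is preserved when $g$ increases pointwise. For instance, one may bound the mass of $\G_\Q$ for an arbitrary measure, or require $\G_\Q$ to lie inside a given set.

\begin{prop}
Let $k$ be even and $\Q\succeq0$. There is $q\in\Hom_k$ with $q^2\geq g_\Q$ and $\|q\|_2^2\leq\tr\Q$.
\end{prop}

\begin{proof}
If $\xi_1,\ldots,\xi_n$ are independent exponential random variables of mean $1$, then
\[\v(\x)\cdot\v(\y)=\frac1{k!}\,\E\Big(\sum_i\xi_ix_iy_i\Big)^k\geq0,\]
a positivity property due to Hunter \cite{hunter}. Let $q$ minimize $\|q\|_2$ subject to $q\geq\sqrt{g_\Q}$ on $\Sp$. A large multiple of $\sum_ix_i^k$ is strictly feasible. So by the Karush--Kuhn--Tucker conditions, the coefficient vector of $q$ is a finite sum $\sum_l\theta_l\v(\x_l)$ with $\theta_l\geq0$ and $q(\x_l)=\sqrt{g_\Q(\x_l)}$. Choose unit vectors $\u_l$ with $\u_l^T\Q^{1/2}\v(\x_l)=\sqrt{g_\Q(\x_l)}$, and let $\A:=\sum_l\theta_l\,\u_l\v(\x_l)^T$. Then
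\[\|\A\|^2=\sum_{l,m}\theta_l\theta_m\,(\u_l\cdot\u_m)\,(\v(\x_l)\cdot\v(\x_m))\leq\|q\|_2^2.\]
Therefore $\|q\|_2^2=\sum_l\theta_lq(\x_l)=\tr(\A^T\Q^{1/2})\leq\sqrt{\tr\Q}\;\|q\|_2$.
\end{proof}

\section{Appendix}

\begin{lem}\label{lem-appendix}
Let $\mu$ have a positive continuous density on $\Sp$, and let $K_m$ be its kernels. For every $k\geq1$,
\begin{equation}\label{monotone}
k\int K_k(\x,\x)\,d\sigma\,\geq\,(n+k-1)\int K_{k-1}(\x,\x)\,d\sigma.
\end{equation}
If equality holds then $K_k(\x,\x)$ is constant on $\Sp$.
\end{lem}

\begin{proof}
Let $\gamma_1,\ldots,\gamma_n$ be Hermitian $s\times s$ matrices with $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}\I$. Tensor products of Pauli matrices provide such a family. For $i\neq j$, the matrix $\gamma_i\gamma_j$ is skew-Hermitian and traceless. Let $\mathcal E_m$ be the space of forms of degree $m$ with values in $\C^s$. Let $\langle\cdot,\cdot\rangle_\mu$ and $\langle\cdot,\cdot\rangle_\sigma$ be its two $L^2$ products, linear in the first argument. Set
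\[X:=\sum_ix_i\gamma_i,\qquad D:=\sum_i\gamma_i\,\partial_i.\]
On $\Sp$ the matrix $X$ is unitary, so $X:\mathcal E_{k-1}\to\mathcal E_k$ is an isometry for both products. Euler's identity gives
\begin{align}
XD&=k+\sum_{i<j}\gamma_i\gamma_j(x_i\partial_j-x_j\partial_i)&&\mbox{on }\mathcal E_k,\label{XD}\\
DX&=n+k-1-\sum_{i<j}\gamma_i\gamma_j(x_i\partial_j-x_j\partial_i)&&\mbox{on }\mathcal E_{k-1}.\label{DX}
\end{align}

For the Fischer product, in which the monomials are orthogonal and $\x^\alpha$ has squared norm $\alpha!$, the operator $D$ is the adjoint of the injective map $X$. Hence the eigenvalues of $XD$ are nonnegative and $\dim\ker XD=s(N_k-N_{k-1})$. By (\ref{XD}), $XD$ is also self-adjoint for $\langle\cdot,\cdot\rangle_\sigma$. Therefore
\[H(F):=\langle XDF,F\rangle_\sigma\geq0,\qquad F\in\mathcal E_k,\]
with equality only for $F\in\ker XD$.

We compute the trace of the Hermitian form $H$ with respect to the other product, $\langle\cdot,\cdot\rangle_\mu$. Take a $\mu$-orthonormal basis of $\Hom_k$ and multiply it by the standard basis of $\C^s$. As $\tr\gamma_i\gamma_j=0$, (\ref{XD}) shows that the trace of $H$ on $\mathcal E_k$ is the left-hand side of (\ref{monotone}). For $R\in\mathcal E_{k-1}$ we have $H(XR)=\langle DXR,R\rangle_\sigma$. So in the same way, by (\ref{DX}), the trace of $H$ on $X\mathcal E_{k-1}$ is the right-hand side of (\ref{monotone}). The difference is the trace of $H$ on the $\mu$-orthogonal complement $\mathcal C$ of $X\mathcal E_{k-1}$ in $\mathcal E_k$. This proves (\ref{monotone}).

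Assume that equality holds. Then $\mathcal C\subset\ker XD$, and the two spaces coincide because they have the same dimension. Hence
\begin{equation}\label{orth}
\langle XR,F\rangle_\mu=0\qquad\mbox{whenever }R\in\mathcal E_{k-1},\ F\in\mathcal E_k,\ DF=0.
\end{equation}
Let $z:=x_1+{\rm i}x_2$. As $(\gamma_1+{\rm i}\gamma_2)^2=0$, there is a unit vector $\xi\in\C^s$ with $(\gamma_1+{\rm i}\gamma_2)\xi=0$. Then $D(z^k\xi)=0$, and the Hermitian matrix $J:={\rm i}\gamma_2\gamma_1$ satisfies $J\xi=\xi$. For $l\geq3$ the matrix $\gamma_l\gamma_1$ anticommutes with $J$, so $\langle\gamma_l\gamma_1\xi,\xi\rangle=0$. It follows that $\langle X\gamma_1\xi,\xi\rangle=\bar z$. Taking $F=z^k\xi$ and $R=z^j\bar z^{\,k-1-j}\gamma_1\xi$ in (\ref{orth}) gives
\[\int z^j\,\bar z^{\,2k-j}\,d\mu=0,\qquad0\leq j<k.\]
By conjugation the same holds for $k<j\leq2k$. Therefore $\int(x_1\cos\theta+x_2\sin\theta)^{2k}d\mu$ does not depend on $\theta$.

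Equality in (\ref{monotone}) does not depend on the choice of orthonormal coordinates. So the function $\y\mapsto\int(\x\cdot\y)^{2k}d\mu(\x)$ is constant on every great circle, and hence on $\Sp$. This means that the moments of degree $2k$ of $\mu$ are proportional to those of $\sigma$. Then $K_k$ is proportional to the kernel of $\sigma$, which is constant on the diagonal.
\end{proof}

\end{document}
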